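# Active Information Acquisition for an Unknown Linear Objective: Gaussian Width Determines the Hereditary Sample Complexity up to Logarithms

Claude

*Autonomous unpublished manuscript*

## Abstract

A planner must maximize $\langle c,x\rangle$ over a known polytope $P\subset\mathbb R^n$, and can learn about $c$ only from samples with Gaussian noise. We ask how many samples guarantee an $\varepsilon$-optimal point for every $c$. At constant confidence and small $\varepsilon$, a static plan needs $O(W(P)/\varepsilon^2)$ samples, where $W(P)$ is a squared Gaussian width. We prove two results about adaptive algorithms.

1. Every $P$ has a subset of extreme points on whose convex hull every adaptive algorithm needs $\Omega(W(P)/(\varepsilon^2\log^7 n))$ samples. Thus $W(P)$ determines, up to logarithms, the sample complexity in the worst case over known side constraints. The hard region may have exponentially many constraints.
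2. On any fixed $P$, as $\varepsilon\to0$, adaptivity saves at most a factor $O(\sqrt n)$. With samples of individual coefficients, a routing LP attains a saving of $\Omega(\sqrt n/\log n)$.

Both lower bounds on adaptive algorithms hold for any finite spanning set of linear measurements. Running time is not considered.

## 1 INTRODUCTION

Planners often know which decisions are feasible long before they know what those decisions are worth. A courier has a road map but must measure travel times. A manufacturer knows its capacities but must survey customers to learn prices. Zheng, Waggoner, Liu and Chen [20] modeled such tasks as *active information acquisition for linear optimization* (AIALO). An algorithm repeatedly picks an unknown parameter of a linear program, receives a noisy sample of it, and eventually outputs a solution. They asked which quantities connect the structure of the program to the number of samples needed.

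We study this question for an unknown objective. The baseline is the *static* approach, which fixes all measurements in advance and solves the estimated program. Its cost is bounded by a Gaussian width of the feasible region [13]. The standard lower bound for *active* algorithms involves only a diameter of the region, and the two bounds can differ by a factor of order $n$.

In [20] this discrepancy appears as a factor $\ln|S|$, where $S$ is the set of extreme points. That factor was shown to be necessary for specially constructed regions [7, 20]. To our knowledge, no lower bound of the order of the width was known for active algorithms on general regions.

### 1.1 APPROACHES AND RESULTS

Throughout, the region is a known polytope, the noise is Gaussian, and sample complexity is measured in the worst case over objectives.

**Side constraints.** A static plan for $P$ keeps working when constraints are added to $P$. Theorem 4.1 is a converse. For every $P$, some added constraints force every active algorithm to pay the static width bound, up to a factor $O(\log^7 n)$. This holds even though the algorithm knows the constraints in advance. There may be exponentially many of them.

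It follows that any polynomial saving from adaptivity can be removed by changing the region by one percent (Corollary 4.3). The proof hides one good extreme point in a random list, in such a way that the law of the objective does not reveal where to look.

**A fixed region.** Without added constraints, adaptivity can help more. For small $\varepsilon$ and failure probability $\delta\le0.1$, the saving is at most $O(1+\sqrt{n/\ln(1/\delta)})$ (Theorem 5.1). A routing LP with $O(n)$ constraints attains this up to a factor $\ln n$ (Theorem 5.2). Consequently, no bound that is monotone in the region is tight for all regions, and the width is the best monotone bound up to logarithms (Corollary 5.3).

## 2 RELATED WORK

**Combinatorial pure exploration.** The problem was introduced in [8]. Chen et al. [7] and Zheng et al. [20] gave instance-wise lower bounds for exact identification, and algorithms that lose a factor $\ln|S|$. Both papers show that this factor is needed for a family of sets with small intersections. We also use random codes, but must find them inside an arbitrary polytope.

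**Linear bandits.** Allowing general linear measurements gives the transductive model of Fiez et al. [10]. Katz-Samuels et al. [13] introduced Gaussian-width designs for it. Their width lower bound concerns a non-interactive estimator, and they note that it does not cover adaptive algorithms.

Maiti, Xu and Jamieson [16] separated adaptive from non-adaptive sampling by a polynomial factor, on a union of Euclidean balls. They use the fact that estimating an optimal value can be cheaper than finding an optimizer. Theorem 5.2 borrows this principle and realizes it with a flow polytope and samples of single coefficients. It uses multilevel Monte Carlo [12] and median elimination [9]. A related subsampling test appears in [7].

**Techniques from other areas.** Theorem 4.1 parallels the characterization of hereditary discrepancy by a convex program [17]. Its proof draws on planting [1], soft covering [19], and resampling what an algorithm has revealed [18]. Lemma B.2 is inspired by the passage to a spread subfamily in [2] and by entropic independence [3].

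## 3 MODEL AND PRELIMINARIES

### 3.1 THE PROBLEM

The feasible region is a polytope $P\subset\mathbb R^n$ with extreme points $S$, where $|S|\ge2$. The objective $c\in\mathbb R^n$ is unknown. A finite set $\mathcal A$ of nonzero *probes* spans $\mathbb R^n$. Sampling $a\in\mathcal A$ returns $\langle a,c\rangle$ plus independent $N(0,1)$ noise. The unknown-objective case of AIALO has the *coordinate probes* $e_1,\dots,e_n$.

We write $L=\ln(3n)$. The letter $C$ denotes an absolute constant that may change from line to line.

### 3.2 ALGORITHM SPECIFICATION

An algorithm is *$(\varepsilon,\delta)$-correct for $P$* if, for every $c$, with probability at least $1-\delta$ it outputs $x\in P$ satisfying $\langle c,x\rangle\ge\max_{y\in P}\langle c,y\rangle-\varepsilon$. It may be randomized and tailored to $P$.

Let $N(P,\varepsilon,\delta)$ be the least $T$ such that some correct algorithm always uses at most $T$ samples. Let $N_{\rm st}(P,\varepsilon,\delta)$ be the same minimum over static algorithms, which choose their probes, possibly at random, before seeing any sample. Define
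$$N_{\rm her}(P,\varepsilon,\delta)=\sup_{\text{polytopes }Q\subseteq P}N(Q,\varepsilon,\delta),\qquad 
\operatorname{Gain}(P,\delta)=\limsup_{\varepsilon\to0}\frac{N_{\rm st}(P,\varepsilon,\delta)}{N(P,\varepsilon,\delta)}.$$
We call $N_{\rm her}$ the *hereditary sample complexity*.

### 3.3 TWO BENCHMARKS

For a finite set $X$, let $w(X)=\mathbb E\max_{x\in X}\langle g,x\rangle$ with $g\sim N(0,I)$. A *design* is a distribution $\lambda$ on $\mathcal A$, and $\Sigma_\lambda=\sum_a\lambda_a aa^T$. Taking infima over designs with $\Sigma_\lambda$ invertible, set
$$W(P)=\inf_\lambda w(\Sigma_\lambda^{-1/2}S)^2,\qquad \rho(P)=\inf_\lambda\operatorname{diam}(\Sigma_\lambda^{-1/2}S)^2 .$$
Standard estimates give $\rho/(2\pi)\le W\le\rho\min\{n,2\ln|S|\}$. With coordinate probes, the program $LowAll(S,\varepsilon,\delta)$ of [20] has value $2\rho\ln(2/\delta)/\varepsilon^2$.

The next two propositions follow from known arguments [13, 14]. Appendix A proves them in the form we need.

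**Proposition 3.1 (Static upper bound).** For $\delta\le1/5$ and every polytope $Q\subseteq P$,
$$N_{\rm st}(Q,\varepsilon,\delta)\le C\,\frac{W(P)+\rho(P)\ln(1/\delta)}{\varepsilon^2}+\min\{|\mathcal A|,n^2+1\}.$$

**Proposition 3.2 (Diameter lower bound).** For $\delta\le1/5$,
$$N(P,\varepsilon,\delta)\ge\frac{\rho(P)}{18\varepsilon^2}\ln\frac1{4\delta}.$$

## 4 FEASIBLE REGIONS WITH SIDE CONSTRAINTS

**Theorem 4.1 (Width lower bound).** For every polytope $P$ and every probe set, there is a subset of $S$ whose convex hull $Q$ satisfies
$$N(Q,\varepsilon,1/5)\ge\frac{W(P)}{C L^7\varepsilon^2}\qquad\text{for all }\varepsilon>0 .$$

*Proof Sketch:* Draw $c$ from a Gaussian prior matched to a good static design. For every allocation of samples, $S$ contains a large, well-separated cluster in directions that the allocation neglects. The minimax theorem selects polynomially many clusters that no allocation covers on average.

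We keep a random list of points from each cluster and make one entry correlated with $c$. That entry is drawn conditionally on $c$, so $c$ has the same law whichever cluster contains it.

Early samples might still reveal which directions matter within a cluster. We prevent this by choosing a distribution on the cluster whose second moments barely change under conditioning on little information. The samples then carry much less information about the special entry than the logarithm of the list length, and the entry cannot be found. The full proof is in Appendix B. ∎

Combining the theorem with Propositions 3.1 and 3.2 gives the characterization.

**Corollary 4.2 (Hereditary sample complexity).** For $\delta\le0.1$,
$$\frac{W(P)/L^7+\rho(P)\ln(1/\delta)}{C\varepsilon^2}\le N_{\rm her}(P,\varepsilon,\delta)\le C\,\frac{W(P)+\rho(P)\ln(1/\delta)}{\varepsilon^2}+n^2+1 .$$

**Corollary 4.3 (Small perturbations).** For every $P$ and $\eta\in(0,1/2]$, there are $x_0\in P$ and a polytope $P'$ with
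$$(1-\eta)P+\eta x_0\subseteq P'\subseteq P$$
such that $\operatorname{Gain}(P',\delta)\le CL^7/\eta^2$ for all $\delta\le0.1$.

*Proof.* Take $Q$ from Theorem 4.1, any $x_0\in Q$, and $P'=(1-\eta)P+\eta Q$. Suppose $(1-\eta)x+\eta y$ is $\varepsilon$-optimal in $P'$, with $x\in P$ and $y\in Q$. Then $y$ is $(\varepsilon/\eta)$-optimal in $Q$. Hence $N(P',\varepsilon,\delta)\ge\eta^2W(P)/(CL^7\varepsilon^2)$. Also $\rho(P')\ge\rho(P)/4$. Now apply Proposition 3.2 to $P'$ and Proposition 3.1 to $P'\subseteq P$. ∎

**Discussion.** Theorem 4.1 also bounds the worst-case expected number of samples when $\delta\le0.1$, because stopping at ten times that expectation adds at most $0.1$ to the error.

When $W\ge CL^6\rho$, the proof requires correctness only on objectives whose best extreme point leads all others by more than $2\varepsilon$. In that regime it therefore also applies to exact identification with a promised gap.

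## 5 A FIXED FEASIBLE REGION

### 5.1 LOWER BOUND

**Theorem 5.1 (Limit on the gain).** For every $P$ and every probe set,
$$N(P,\varepsilon,1/5)\ge\frac{W(P)^2}{Cn\rho(P)\varepsilon^2}.$$
Consequently, $\operatorname{Gain}(P,\delta)\le C\big(1+\sqrt{n/\ln(1/\delta)}\big)$ for $\delta\le0.1$.

*Proof Sketch:* Under a Gaussian prior, a good output requires a posterior mean of large norm, and each sample adds little to that norm. This bound worsens as $\rho$ grows, while Proposition 3.2 improves. Their geometric mean does not involve $\rho$. See Appendix C.1. ∎

### 5.2 A SCREENING ALGORITHM FOR ROUTING

Let $q\ge1$ and $d=2^J\ge2$ be powers of two. Join a source to a sink by $q$ internally disjoint routes. Each route is a chain of $d$ stages, and each stage has two parallel links. The polytope $P_{q,d}$ of unit flows has $2qd$ variables and $O(qd)$ constraints. The *value* of a route is the sum, over its stages, of the larger of the two link coefficients.

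> **Algorithm 1: Screen, then solve**
>
> 1. Start with all $q$ routes.
> 2. For $r=0,1,\dots$, while more than one route remains:
>    - Use Lemma C.1 to estimate the value of each remaining route, with accuracy $\varepsilon_r=\frac{\varepsilon}{16}(3/4)^r$ and failure probability $\delta_r=2^{-r}\delta/12$.
>    - Keep the half with the larger estimates.
> 3. Solve the last route statically, with parameters $(\varepsilon/2,\delta/2)$.

**Theorem 5.2 (A nearly maximal gain).** With coordinate probes, $\varepsilon\le1$ and $\delta\le0.1$,
$$N_{\rm st}(P_{q,d},\varepsilon,\delta)\ge\frac{qd^3}{C\varepsilon^2},\qquad 
N(P_{q,d},\varepsilon,\delta)\le C\,\frac{d^3+qd^2J^2\ln(1/\delta)}{\varepsilon^2}.$$
Hence, for $n\ge4$, some such LP with at most $n$ variables has gain $\Omega\big(\sqrt{n/\ln(1/\delta)}/\ln n\big)$.

*Proof Sketch:* Solving a route requires precise measurements of most stages. Estimating its value requires coarse measurements of all stages and precise measurements of a few random ones. A static plan must be ready to solve every route. See Appendix C.2. ∎

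**Corollary 5.3 (Monotone bounds).** Fix the probes. Suppose that $\Psi(Q)\le\Psi(P)$ whenever the extreme points of $Q$ are among those of $P$. Suppose also that $\limsup_{\varepsilon\to0}\varepsilon^2N(P,\varepsilon,0.1)\le\Psi(P)$ for all $P$. Then $\Psi(P)\ge W(P)/(CL^7)$ for all $P$. With coordinate probes, such a bound is loose by a factor $\Omega(\sqrt n/L^8)$ on the routing LPs that attain the gain in Theorem 5.2.

*Proof.* Theorem 4.1 gives $\Psi(P)\ge\Psi(Q)\ge W(P)/(CL^7)$. Proposition 3.1 and $\rho\le2\pi W$ give $\limsup_{\varepsilon\to0}\varepsilon^2N_{\rm st}(P,\varepsilon,0.1)\le CW(P)$. Now use Theorem 5.2. ∎

## 6 DISCUSSION AND FUTURE WORK

We have not optimized the exponent $7$. Some logarithmic loss is necessary for subsets of extreme points, since median elimination saves a factor $\ln n$ on the simplex.

The hard region in Theorem 4.1 comes from a probabilistic construction. It is open whether polynomially many added constraints suffice. It is also open to determine $N(P,\varepsilon,\delta)$ for each fixed $P$. By Corollary 5.3, a tight answer cannot be monotone in the region.

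## A Standard Tools

We use the following facts. For (F1)–(F4) see [4, 6].

- **(F1)** For a centered Gaussian vector $\xi$, the quantity $\mathbb E\max_{x\in X}\langle\xi,x\rangle$ is nondecreasing in $\operatorname{Cov}\xi$ in the semidefinite order.
- **(F2)** If $f$ is $b$-Lipschitz and $g\sim N(0,I)$, then $\operatorname{Var}f(g)\le b^2$ and $\Pr[f(g)\ge\mathbb Ef(g)+t]\le e^{-t^2/2b^2}$.
- **(F3)** If $(g,\Delta)$ is jointly Gaussian, $\mathbb E\Delta=0$, and $F$ is smooth with bounded Hessian, then $\mathbb E\langle\nabla F(g),\Delta\rangle=\mathbb E\operatorname{tr}\big(\operatorname{Cov}(g,\Delta)\nabla^2F(g)\big)$.
- **(F4)** Two-sided Sudakov inequality [6, Theorem 8.1.13]. For finite $X\subset\mathbb R^n$, let $p_X(r)$ be the largest size of a subset with pairwise distances at least $r$. Then
$$\frac{w(X)}{CL}\le\max_{r>0}r\sqrt{\ln p_X(r)}\le Cw(X).$$
- **(F5)** Some design satisfies $a^T\Sigma_\lambda^{-1}a\le n$ for all $a\in\mathcal A$ [15].
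- **(F6)** For symmetric $H,H'$ and $M\succ0$, Klein's inequality gives $\operatorname{tr}(HM)\le\operatorname{tr}(M\ln M-M)+\operatorname{tr}e^H$. The Golden–Thompson inequality gives $\operatorname{tr}e^{H+H'}\le\operatorname{tr}(e^He^{H'})$. See [5].

### A.1 Normalization

Write $W=W(P)$ and $\rho=\rho(P)$. Let $\lambda^\circ$ be the average of three designs: one within a factor $4/3$ of the infimum $W$, one within $4/3$ of $\rho$, and the design of (F5).

Apply $\Sigma_{\lambda^\circ}^{-1/2}$ to points and probes, and its inverse to objectives. Then translate so that $0\in S$. These operations preserve $W$, $\rho$ and all sample complexities. With $w=w(S)$ and $D=\operatorname{diam}S$, we may therefore assume
$$\Sigma_{\lambda^\circ}=I,\qquad W\le w^2\le4W,\qquad D^2\le4\rho,\qquad\|a\|^2\le3n\ \ (a\in\mathcal A).\tag{1}$$
Every $x\in P$ has $\|x\|\le D$. We use this normalization everywhere except in Appendix C.2.

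### A.2 Proofs for Propositions 3.1 and 3.2

*Proposition 3.1.* By Carathéodory's theorem, some design $\lambda$ with $\Sigma_\lambda=I$ uses at most $\min\{|\mathcal A|,n^2+1\}$ probes. Sample each probe $\lceil T\lambda_a\rceil$ times. The least-squares error $\hat c-c$ is a centered Gaussian with covariance at most $I/T$. By (F1) and (F2), with probability at least $1-\delta$,
$$\max_{x,y\in P}\langle\hat c-c,x-y\rangle\le\frac{2w+D\sqrt{2\ln(1/\delta)}}{\sqrt T}.$$
Choose $T$ to make the right side equal to $\varepsilon$, and maximize $\hat c$ over $Q$. ∎

*Proposition 3.2.* Run a correct algorithm with budget $T$ on $c=0$, and let $\tau_a$ be its expected number of samples of $a$. Mixing with $\lambda^\circ$ gives a design with $\tau_a\le2T\lambda_a$ and $\Sigma=\Sigma_\lambda$ invertible. Some $x,y\in S$ have $b:=(x-y)^T\Sigma^{-1}(x-y)\ge\rho$.

Put $u=3\varepsilon\Sigma^{-1}(x-y)/b$. Since $\langle u,x-y\rangle=3\varepsilon$, no point is $\varepsilon$-optimal for both $u$ and $-u$. So for one of the two signs, the event that the output is wrong for that objective has probability at least $1/2$ under $c=0$. It has probability at most $\delta$ under that objective. The chain rule and data processing for relative entropy give
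$$\tfrac12\ln\tfrac1{4\delta}\le\tfrac12\sum_a\tau_a\langle a,u\rangle^2\le Tu^T\Sigma u\le 9T\varepsilon^2/\rho.\qquad∎$$

### A.3 Gaussian Posteriors

Let $g\sim N(0,I)$. An *observation of precision* $U\succeq0$ is a vector $Ug+U^{1/2}\xi$, with a fresh $\xi\sim N(0,I)$. If $c=\theta g$, then a sample of $a$, multiplied by $\theta a$, is an observation of precision $\theta^2aa^T$.

A *sampler* makes a bounded number of observations. It chooses each precision using its earlier observations and private randomness independent of $g$. Let $Y$ be everything it sees, $s$ the sum of its observations, and $V$ the sum of their precisions. Bayes' rule gives
$$g\mid Y\sim N(\hat g,I-G),\qquad\hat g=(I+V)^{-1}s,\qquad G=I-(I+V)^{-1}.\tag{2}$$
Note that $0\preceq G\preceq I$ and $G\preceq V$.

## B Proof for Theorem 4.1

### B.1 A Cluster That a Given Design Neglects

**Lemma B.1.** There is an absolute constant $C_1$ with the following property. For every design $\lambda$ there are an orthogonal projection $\Pi$, a set $S'\subseteq S$, a point $o\in S'$, and numbers $r\in(0,D]$ and $k>0$ such that:

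1. $\Pi\Sigma_\lambda\Pi\preceq32I$;
2. $|S'|\ge e^k$ and $r\sqrt k\ge w/(C_1L)$;
3. $r\le\|\Pi(x-y)\|\le4r$ for distinct $x,y\in S'$;
4. $\|x-o\|\le C_1Lr$ for $x\in S'$.

*Proof.* Let $\Pi$ project onto the eigenspaces of $\Sigma_\lambda$ with eigenvalue at most $32$. The matrix of the design $(\lambda+\lambda^\circ)/2$ has inverse
$$2(I+\Sigma_\lambda)^{-1}\preceq2\Pi+I/16 .$$
By (1) and (F1), $w/2\le\sqrt W\le\sqrt2\,w(\Pi S)+w/4$. Thus $w(\Pi S)\ge w/6$.

Let $r$ maximize $r\sqrt{\ln p_{\Pi S}(r)}$, and put $K=\ln p_{\Pi S}(r)$. By (F4), $r\sqrt K\ge w/(CL)$. In particular $K>0$, so $r\le D$. Choose $e^K$ points of $S$ whose projections are $r$-separated.

Maximality of $r$ gives $\ln p_{\Pi S}(2r)\le K/4$. A maximal packing is a cover, so $S$ splits into at most $e^{K/4}$ parts of projected diameter at most $4r$. By the upper bound in (F4), $S$ also splits into at most $e^{K/4}$ parts of diameter at most $Cw/\sqrt K\le C_1Lr$.

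Some part of the common refinement contains at least $e^{K/2}$ of the chosen points. Let these points form $S'$, take any $o\in S'$, and set $k=K/2$. ∎

We call these data a *cluster*. For $x\in S'$ put
$$u_x=\Pi(x-o)/(4r).$$
These vectors have norm at most $1$ and pairwise distances at least $1/4$.

### B.2 A Distribution with Stable Second Moments

For a distribution $\nu$ on $S'$, define
$$M(\nu)=I/n+\mathbb E_{x\sim\nu}\,u_xu_x^T.$$
Its eigenvalues lie in $[1/n,2]$, and its trace is at most $2$.

**Lemma B.2.** Each cluster carries a distribution $\mu$ with $0<\mu(x)\le e^{-k/2}$ for all $x\in S'$ such that, for every distribution $\nu$ on $S'$ and every $0\preceq G\preceq I$,
$$\operatorname{tr}(GM(\nu))\le2\operatorname{tr}(GM(\mu))+\frac{2L}{k}\operatorname{KL}(\nu\|\mu).$$

*Proof.* Put $\kappa=k/(2L)$ and $\Phi(M)=\operatorname{tr}(M\ln M-M)$. Let $\mu$ be a global maximizer of
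$$\nu\mapsto\kappa\Phi(M(\nu))-\sum_x\nu(x)\ln\nu(x),$$
and write $M_0=M(\mu)$. The first term is smooth on the closed simplex, while entropy has infinite inward slope at the boundary. So $\mu$ has full support, and stationarity says that
$$\kappa\,u_x^T(\ln M_0)u_x-\ln\mu(x)\quad\text{does not depend on }x.\tag{3}$$
Since $u_x^T(\ln M_0)u_x\in[-\ln n,\ln2]$, any two masses of $\mu$ have ratio at most $e^{\kappa L}$. Hence $\mu(x)\le e^{\kappa L}/|S'|\le e^{-k/2}$.

Now fix $\nu$, write $M=M(\nu)$, and set
$$B=\operatorname{tr}(M\ln M-M\ln M_0-M+M_0).$$
The objective at $\nu$ minus the objective at $\mu$ equals
$$\kappa B-\operatorname{KL}(\nu\|\mu)+\sum_x(\nu(x)-\mu(x))\big(\kappa\,u_x^T(\ln M_0)u_x-\ln\mu(x)\big).$$
The sum vanishes by (3). Global maximality therefore gives $B\le\operatorname{KL}(\nu\|\mu)/\kappa$.

Finally, apply (F6) with $H=G+\ln M_0$ to get
$$\operatorname{tr}(GM)\le B+\operatorname{tr}\big((e^G-I)M_0\big),$$
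and use $e^G-I\preceq2G$. ∎

### B.3 Correlating a Point with the Objective

Fix a cluster, its distribution $\mu$, and $\beta>0$. Define
$$F(g)=\ln\sum_x\mu(x)e^{\beta\langle g,u_x\rangle},\qquad 
\nu_g(x)=\mu(x)e^{\beta\langle g,u_x\rangle-F(g)},\qquad 
\bar\mu=\mathbb E_{g\sim N(0,I)}\,\nu_g .$$
The function $F$ is $\beta$-Lipschitz, and
$$\nabla^2F(g)=\beta^2\operatorname{Cov}_{\nu_g}(u_x)\preceq\beta^2M(\nu_g).$$
Jensen's inequality gives $\mathbb EF(g)\ge0$. Since $\operatorname{tr}\operatorname{Cov}_{\nu_g}(u_x)\le1$, (F3) gives
$$\mathbb E\operatorname{KL}(\nu_g\|\mu)=\mathbb E\langle\nabla F(g),g\rangle-\mathbb EF(g)\le\beta^2.\tag{4}$$

**Lemma B.3.** Suppose $\beta\ge10^4$ and $\beta^2\le k/16$. Draw $g\sim N(0,I)$ and then $x\sim\nu_g$. With probability at least $0.98$, we have $\langle g,u_x\rangle\ge\beta/512$.

*Proof.* If $\nu_g$ has an atom of mass at least $1/2$, then $\operatorname{KL}(\nu_g\|\mu)\ge k/4-\ln2\ge k/8$. By (4), this happens with probability at most $1/2$.

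Otherwise, two independent draws from $\nu_g$ differ with probability at least $1/2$, and so
$$\operatorname{tr}\operatorname{Cov}_{\nu_g}(u_x)\ge\tfrac12\cdot\tfrac1{16}\cdot\tfrac12 .$$
Hence $\mathbb E\operatorname{tr}\operatorname{Cov}_{\nu_g}(u_x)\ge1/128$. The same argument applies to every smaller positive value of $\beta$.

By (F3), $\frac{d}{d\beta}\mathbb EF(g)=\beta\,\mathbb E\operatorname{tr}\operatorname{Cov}_{\nu_g}(u_x)$. Integrating gives $\mathbb EF(g)\ge\beta^2/256$. By (F2) and Chebyshev's inequality, $F(g)\ge\beta^2/256-10\beta$ with probability at least $0.99$.

The definition of $\nu_g$ shows that $\beta\langle g,u_x\rangle<F(g)-5$ has probability at most $e^{-5}<0.01$. It remains to note that $\beta^2/256-10\beta-5\ge\beta^2/512$. ∎

The next lemma bounds what adaptive observations of $g$ reveal about this point.

**Lemma B.4.** For any sampler as in A.3, let $\bar\nu=\mathbb E[\nu_g\mid Y]$. Then
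$$\mathbb E\operatorname{KL}(\bar\nu\|\bar\mu)\le2\beta^2\Big(\mathbb E\operatorname{tr}(GM(\mu))+\frac{L\beta^2}{k}\Big).$$

*Proof.* Take a fresh $\xi\sim N(0,I)$ and set $g'=g-\hat g+G^{1/2}\xi$. By (2), $g'$ is standard Gaussian given $Y$. Thus $\mathbb E[\nu_{g'}\mid Y]=\bar\mu$. Joint convexity of relative entropy gives
$$\begin{aligned}\mathbb E\operatorname{KL}(\bar\nu\|\bar\mu)&\le\mathbb E\operatorname{KL}(\nu_g\|\nu_{g'})\\&=\mathbb E\big[F(g')-F(g)+\langle\nabla F(g),g-g'\rangle\big]\\&=\mathbb E\langle\nabla F(g),\hat g\rangle .\end{aligned}$$
The last step uses that $g$ and $g'$ have the same law, and that $\xi$ is centered and independent of $(g,Y)$.

Write $\hat g=\sum_t\Delta_t$ and $G=\sum_tG_t$, where observation $t$ changes the posterior mean by $\Delta_t$ and lowers the posterior covariance by $G_t$. Condition on the past, including the precision chosen for observation $t$. Then $G_t$ is fixed, $(g,\Delta_t)$ is jointly Gaussian, $\Delta_t$ is centered, and $\operatorname{Cov}(g,\Delta_t)=G_t$. Applying (F3) conditionally and summing over $t$ yields
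$$\mathbb E\langle\nabla F(g),\hat g\rangle=\mathbb E\operatorname{tr}(G\nabla^2F(g))\le\beta^2\,\mathbb E\operatorname{tr}(GM(\nu_g)).$$
Lemma B.2 holds for each realization of $(G,\nu_g)$. Apply it and then use (4). ∎

### B.4 The Construction

Let $\gamma>0$ be a sufficiently small absolute constant. If $\rho>\gamma^2W/L^6$, Proposition 3.2 proves the theorem with $Q=P$. Assume from now on that $\rho\le\gamma^2W/L^6$. Define $v>0$ by
$$v^2=\gamma w^2/L^5 .$$
By (1), $v^2/D^2\ge L/(4\gamma)$.

**Choosing the clusters.** For every design $\lambda$, Lemmas B.1 and B.2 supply a cluster and a distribution $\mu$ with
$$\operatorname{tr}(\Sigma_\lambda M(\mu))\le3+32,$$
where we used $\operatorname{tr}\Sigma_\lambda\le3n$. The pairing is bilinear, and the designs form a compact convex set. So the minimax theorem [11] gives a convex combination
$$\bar M=\sum_zp_zM(\mu_z)\qquad\text{with}\qquad a^T\bar Ma\le36\quad\text{for all }a\in\mathcal A.\tag{5}$$
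By Carathéodory's theorem, at most $n^2+1$ clusters are needed. We index their data by $z$.

**Choosing the parameters.** Set
$$\beta_z=\frac v{r_z},\qquad R_z=\min\{C_1Lr_z,D\},\qquad h_z=\frac{v^2}{4\cdot10^6R_z^2},\qquad m_z=\lceil e^{h_z}\rceil .$$
Every point of cluster $z$ lies within $R_z$ of $o_z$. With $h=L/(1.6\cdot10^7\gamma)$, Lemma B.1 gives
$$\beta_z^2\ge\frac L{4\gamma},\qquad\frac{\beta_z^2}{k_z}\le\frac{C_1^2\gamma}{L^3},\qquad h_z\ge h,\qquad\frac{\beta_z^2}{h_z}\le CL^2.\tag{6}$$
For small $\gamma$, Lemma B.3 applies to every cluster. Moreover, any fixed power of $n$ times $e^{-h/4}$ tends to zero with $\gamma$, uniformly in $n$.

Fix $\varepsilon>0$ and put
$$\theta=\frac{600\varepsilon}v,\qquad T=\frac{\gamma^2w^2}{L^7\varepsilon^2},\qquad\alpha=\theta^2T=\frac{600^2\gamma}{L^2}.$$

**Two experiments.** Each experiment draws $g\sim N(0,I)$, sets $c=\theta g$, and generates a list $\mathcal C=(y_{z,j})$ with $1\le j\le m_z$.

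- In the *null experiment*, the entries $y_{z,j}\sim\bar\mu_z$ are independent of each other and of $g$.
- In the *planted experiment*, we independently draw $z^*\sim p$ and then a uniform $j^*\le m_{z^*}$. The entry $y^*=y_{z^*,j^*}$ is drawn from the distribution $\nu_g$ of cluster $z^*$. All other entries are drawn as in the null experiment.

Suppose, for a contradiction, that for every list $\mathcal C$ there is an $(\varepsilon,1/5)$-correct algorithm for $\operatorname{conv}\mathcal C$ that uses at most $T$ samples. In both experiments, run the algorithm belonging to the realized list.

Write its output as a convex combination of the list entries, by a fixed measurable rule. Its *guess* is the index with weight greater than $1/2$, if there is one.

### B.5 The Guess Must Usually Be Right

Consider the planted experiment. A centered Gaussian of standard deviation at most $R_z$ exceeds $v/1000$ with probability at most $e^{-2h_z}$. For standard deviation at most $D$, the bound is $e^{-2h}$. This gives the first three statements below.

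1. All $z$ satisfy $|\langle g,o_z\rangle|\le v/1000$, except with probability $2(n^2+1)e^{-2h}$.
2. All unplanted entries satisfy $\langle g,y_{z,j}-o_z\rangle\le v/1000$, except with probability $\sum_zm_ze^{-2h_z}\le2(n^2+1)e^{-h}$. Here we use that these entries are independent of $g$.
3. We have $\langle g,(I-\Pi_{z^*})(y^*-o_{z^*})\rangle\ge-v/1000$, except with probability $e^{-2h}$. Indeed, given $z^*$, the point $y^*$ depends on $g$ only through $\Pi_{z^*}g$.
4. By Lemma B.3, $\langle g,\Pi_{z^*}(y^*-o_{z^*})\rangle\ge4r_{z^*}\beta_{z^*}/512=v/128$, except with probability $0.02$.

For small $\gamma$, all four hold with probability at least $0.97$. In that case the objective value of $y^*$ exceeds that of every other entry by at least
$$\theta v\Big(\frac1{128}-\frac4{1000}\Big)>2\varepsilon .$$
Every $\varepsilon$-optimal output then gives $y^*$ weight greater than $1/2$. Hence
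$$\Pr[\text{guess}=(z^*,j^*)]\ge0.77.\tag{7}$$

### B.6 The Guess Is Rarely Right

The algorithm knows the list, so its probes may depend on the list. To control this dependence, we first reduce to a finite set of total precisions.

**Rounding the precision.** The algorithm's total precision $V_0$ has trace at most $3n\alpha$. Round each entry of $V_0/\alpha$ to a nearest multiple of $1/n$, keeping the matrix symmetric. This changes the matrix by at most $1/2$ in operator norm. Add $I/2$ and multiply by $\alpha$. The result $V$ satisfies
$$V_0\preceq V\preceq V_0+\alpha I .$$
It lies in a fixed set $\mathcal V$ of positive semidefinite matrices, with
$$\ln|\mathcal V|\le n^2\ln(6n^2+1)\le2n^2L .$$
After the algorithm stops, make one extra observation of precision $V-V_0$. Let $Y,s,G$ refer to this extended run, with the list included in $Y$. In the null experiment the extended run is a sampler in the sense of A.3, with the list as part of its private randomness.

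For each fixed $U\in\mathcal V$, define $s_U$ as follows. Follow the algorithm until it stops, or until its next sample would violate the condition that the total precision is $\preceq U$. Then make one observation that brings the total to exactly $U$, using the same noise vector as for the extra observation above. Let $s_U$ be the sum of these observations. By construction, $s=s_U$ whenever $V=U$.

Given $(\mathcal C,g)$, the vector $s_U-Ug$ is a sum of conditionally centered Gaussian increments whose predictable covariances add up to $U$. The exponential martingale therefore gives
$$\mathbb E\big[e^{\langle t,s_U-Ug\rangle}\mid\mathcal C,g\big]=e^{t^TUt/2}\qquad\text{for all }t\in\mathbb R^n.$$
So $s_U$ has conditional law $N(Ug,U)$. In particular, *in the null experiment $s_U$ is independent of $\mathcal C$.*

**Changing the distribution.** Fix $z$, and write $m=m_z$ and $\Lambda=m^{1/4}$. Let $\mathbb E_0$ denote expectation in the null experiment, and let $\Pr_z$ denote the planted law given $z^*=z$.

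For cluster $z$, put $\bar\nu=\mathbb E_0[\nu_g\mid Y]$ and $\ell=\bar\nu/\bar\mu_z$. By (2), both depend on $Y$ only through $(V,s)$. Set
$$f_{V,s}(y)=\ell(y)\mathbf 1\{\ell(y)\le\Lambda\}.$$

Given $(z^*,j^*)=(z,j)$, the planted law of $(g,Y)$ has density $\nu_g(y_{z,j})/\bar\mu_z(y_{z,j})$ with respect to the null law. So the law of $Y$ has density $\ell(y_{z,j})$. Since the algorithm makes at most one guess,
$$\Pr{}_z[\text{guess is right},\ \ell(y^*)\le\Lambda]\le\Lambda/m.\tag{8}$$
The same change of distribution gives
$$\Pr{}_z[\ell(y^*)\le\Lambda]=\mathbb E_0\,\frac1m\sum_jf_{V,s}(y_{z,j}).\tag{9}$$

For $U\in\mathcal V$, define
$$\zeta_U=\mathbb E_{y\sim\bar\mu_z}f_{U,s_U}(y)-\frac1m\sum_jf_{U,s_U}(y_{z,j}).$$
In the null experiment $s_U$ is independent of the list. By Hoeffding's lemma, $\zeta_U$ is centered and subgaussian with variance proxy $\Lambda^2/(4m)$. The maximal inequality for subgaussian variables, which needs no independence among them, gives
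$$\mathbb E_0\,\zeta_V\le\mathbb E_0\max_U\zeta_U\le n\sqrt L\,m^{-1/4}.$$
Also $\mathbb E_{y\sim\bar\mu_z}f_{V,s}(y)=\bar\nu\{\ell\le\Lambda\}$. Therefore (9) implies
$$\Pr{}_z[\ell(y^*)>\Lambda]\le\mathbb E_0\,\bar\nu\{\ell>\Lambda\}+n\sqrt L\,m^{-1/4}.\tag{10}$$

Because $t\ln(1/t)\le1$ on $(0,1]$, we have $\mathbb E_{\bar\nu}(\ln\ell)_+\le\operatorname{KL}(\bar\nu\|\bar\mu_z)+1$. Put $I_z=\mathbb E_0\operatorname{KL}(\bar\nu\|\bar\mu_z)$. Markov's inequality, (8), (10) and $\ln\Lambda\ge h_z/4$ now yield
$$\Pr{}_z[\text{guess is right}]\le\frac{4(I_z+1)}{h_z}+2n\sqrt L\,e^{-h/4}.\tag{11}$$

**Averaging over clusters.** The null experiment, and hence the law of $G$, is the same for every $z$. From $G\preceq V_0+\alpha I$, (5) and $\operatorname{tr}\bar M\le2$, we get
$$\operatorname{tr}(G\bar M)\le36\theta^2T+2\alpha=38\alpha .$$
Lemma B.4 and (6) then give
$$\sum_zp_z\frac{I_z}{h_z}\le CL^2\Big(38\alpha+\frac{C_1^2\gamma}{L^2}\Big)\le C\gamma .$$
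The other terms in (11) also tend to zero with $\gamma$, uniformly in $n$. For small $\gamma$, the guess is thus right with probability less than $1/2$. This contradicts (7).

### B.7 One Region for All Accuracies

Let $b=\gamma^2W/L^7$. We have shown that for each $\varepsilon$, some subset of $S$ has a hull $Q$ with $N(Q,\varepsilon,1/5)>b/\varepsilon^2$. There are finitely many subsets, so one $Q$ works along a sequence $\varepsilon_t\to0$.

The sum of $j$ samples for $c$, divided by $\sqrt j$, is a sample for $\sqrt j\,c$. Hence
$$N(Q,\varepsilon/\sqrt j,1/5)\le jN(Q,\varepsilon,1/5).$$
Given any $\varepsilon$, take $j=\lceil\varepsilon^2/\varepsilon_t^2\rceil$. Then $N(Q,\varepsilon,1/5)\ge b/(j\varepsilon_t^2)$, and the right side tends to $b/\varepsilon^2$. This proves Theorem 4.1. ∎

## C Proofs for a Fixed Feasible Region

### C.1 Proof for Theorem 5.1

If $w<8D$, then $W<256\rho$ by (1), and Proposition 3.2 gives the first claim. So assume $w\ge8D$.

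Run a correct algorithm with budget $T$ on $c=\theta g$, where $g\sim N(0,I)$ and $\theta=4\varepsilon/w$. Let $x\in P$ be its output. By (F2) and Chebyshev's inequality, $\max_{y\in P}\langle g,y\rangle\ge3w/4$ with probability at least $3/4$. Hence $\langle g,x\rangle\ge w/2$ with probability at least $3/4-1/5>1/2$.

By (2), $\mathbb E\|\hat g\|^2=\mathbb E\operatorname{tr}G\le3n\theta^2T$. Since $x$ is determined by $Y$,
$$\frac{w^2}8\le\mathbb E\langle g,x\rangle^2=\mathbb E\big[\langle\hat g,x\rangle^2+x^T(I-G)x\big]\le D^2(3n\theta^2T+1).$$
Using $w\ge8D$, we obtain
$$T\ge\frac{w^4}{480nD^2\varepsilon^2}\ge\frac{W^2}{1920n\rho\varepsilon^2}.$$

For $\delta\le0.1$, the geometric mean of the first claim and Proposition 3.2 gives
$$N(P,\varepsilon,\delta)\ge\frac{W}{C\varepsilon^2}\sqrt{\frac{\ln(1/\delta)}n}.$$
Compare the $W$ term of Proposition 3.1 with this bound, and its $\rho$ term with Proposition 3.2. ∎

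### C.2 Proof for Theorem 5.2

**Lemma C.1.** For $\varepsilon'\le1$ and $\delta'\le1/2$, the value of a route can be estimated within $\varepsilon'$, with probability at least $1-\delta'$, from $O(d^2J^2\ln(1/\delta')/\varepsilon'^2)$ samples.

*Proof.* Let $v_i$ be the larger coefficient at stage $i$, and set $t=\lceil64Jd/\varepsilon'^2\rceil$. Let $X_{i,j}$ denote the larger of the two empirical link means at stage $i$, each computed from $2^jt$ fresh samples. Then
$$\mathbb E(X_{i,j}-v_i)^2\le2/(2^jt).$$

Start with $\sum_iX_{i,0}$. For each level $j=1,\dots,J$, draw $d/2^j$ stages uniformly with replacement. For each drawn stage $i$, add a fresh copy of $2^j(X_{i,j}-X_{i,j-1})$.

The expectation of this estimator telescopes to $\sum_i\mathbb EX_{i,J}$, so its squared bias is at most $2d/t$. The initial sum has variance at most $2d/t$. Since $\mathbb E(X_{i,j}-X_{i,j-1})^2\le12/(2^jt)$, each later level has variance at most $12d/t$. The mean squared error is therefore at most $16Jd/t\le\varepsilon'^2/4$.

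The estimator uses $(3J+2)dt$ samples and is accurate with probability at least $3/4$. Take the median of $O(\ln(1/\delta'))$ independent copies. ∎

**Correctness.** In round $r$ of Algorithm 1, the best remaining route is estimated accurately except with probability $\delta_r$. By Markov's inequality, fewer than half of the estimates are inaccurate except with probability $2\delta_r$.

Suppose both events hold. Either the best route survives, or some accurately estimated survivor has an estimate at least as large as its estimate. So the best remaining value falls by at most $2\varepsilon_r$. We have $\sum_r2\varepsilon_r\le\varepsilon/2$ and $\sum_r3\delta_r\le\delta/2$. Together with step 3, this proves correctness.

**Number of samples.** Screening uses at most
$$\frac{Cqd^2J^2}{\varepsilon^2}\sum_{r\ge0}(8/9)^r\big(r+\ln(1/\delta)\big)\le\frac{Cqd^2J^2\ln(1/\delta)}{\varepsilon^2}$$
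samples. For a single route, the uniform design on its $2d$ links gives $W\le2d^3$ and $\rho\le4d^2$. By Proposition 3.1, step 3 uses $O((d^3+d^2\ln(1/\delta))/\varepsilon^2)$ samples.

**Static lower bound.** Take a correct static algorithm with budget $T$. Some route receives at most $T/q$ samples in expectation, regardless of the objective. With probability at least $0.9$, it receives at most $10T/q$.

Given $b\in\mathbb R^d$, assign coefficients $b_i$ and $-b_i$ to the two links at stage $i$ of that route, and zero to all other links. The optimal value is $\|b\|_1$. A flow has value $\langle b,y\rangle$, where $y\in[-1,1]^d$ records the difference between the two link flows at each stage.

Simulate the other routes with pure noise, and give up if the chosen route is assigned more than $10T/q$ samples. This yields an $(\varepsilon,1/5)$-correct algorithm for $[-1,1]^d$ with budget $10T/q$. The cube has $W=2d^3/\pi$ and $\rho=4d^2$. Theorem 5.1 therefore gives $T\ge qd^3/(C\varepsilon^2)$.

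**Choice of parameters.** Put $B=\ln^2n\cdot\ln(1/\delta)$. If $n<4B$, the claimed gain is trivial, since every gain is at least $1$. Otherwise, let $q$ be the largest power of two at most $\sqrt{n/(4B)}$, and let $d$ be the largest power of two at most $n/(2q)$. Then $d\ge qB$, so Algorithm 1 uses $O(d^3/\varepsilon^2)$ samples. The gain is $\Omega(q)=\Omega(\sqrt{n/B})$. ∎
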